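# Verifying Proper Identification Formulas in Time Linear in the Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal effects are commonly estimated with a formula, such as back-door or front-door adjustment, whose correctness depends on the causal graph. Necessary and sufficient conditions for correctness have been found one formula at a time. For the front-door formula, this took three decades. We give a single complete test for all *proper* formulas. These are built from probability terms by arbitrarily nested sums, products and quotients, where every divisor is a (conditional) distribution whose arguments are distinct vertices. Consider a directed acyclic graph with $n$ vertices, possibly unobserved, and $m$ edges, and a proper formula with $r$ terms. Our algorithm decides in time $O(r^5(n+m))$ whether the formula equals the causal effect in all positive models with finite state spaces of arbitrary size. Every fixed proper formula thus has a complete criterion that runs in time $O(n+m)$, whatever vertex sets are substituted into it. We also give a fixed proper formula for which the problem is P-complete, so criteria made of a fixed number of reachability searches cannot achieve this generality unless NL = P.

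## 1 Introduction

A causal graph tells a researcher which computations on observational data yield a causal effect. In practice, the computation is usually a standard formula with sets of vertices substituted for its symbols. Three well-known candidates for $P(\mathbf y\mid do(\mathbf x))$ are the back-door (BD), front-door (FD) and napkin formulas

$$\sum_{\mathbf z}P(\mathbf y|\mathbf x,\mathbf z)P(\mathbf z),\qquad \sum_{\mathbf z}P(\mathbf z|\mathbf x)\sum_{\mathbf x'}P(\mathbf y|\mathbf x',\mathbf z)P(\mathbf x'),\qquad \frac{\sum_{\mathbf w}P(\mathbf x,\mathbf y|\mathbf z,\mathbf w)P(\mathbf w)}{\sum_{\mathbf w}P(\mathbf x|\mathbf z,\mathbf w)P(\mathbf w)}.$$

A formula is *valid* if it equals the effect in every model of the graph. A criterion is *complete* if it accepts exactly the valid cases.

Complete criteria have been hard to obtain. Pearl (1995) gave sufficient conditions for the BD and FD formulas. Shpitser, VanderWeele, and Robins (2010) found a complete criterion for the first, which can be tested in linear time (van der Zander, Liśkiewicz, and Textor 2019). Wienöbst, van der Zander, and Liśkiewicz (2024) gave linear-time algorithms for Pearl's FD criterion and asked for a complete version. After progress by Wu and Robeva (2026), Freni, Henckel, and Weichwald (2026b) found one, again with a linear-time test. The napkin formula needed a further, separate analysis (arXiv:2612.42691).

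Freni, Henckel, and Weichwald (2026a) posed the general problem of *verifying* a given formula. They gave a randomized test for parametric families, implemented for linear Gaussian models, and left the nonparametric problem open. The two problems differ: the napkin formula can hold in all linear Gaussian models of a graph without being valid (arXiv:2612.42691). Tikka (2026) gave a fast nonparametric test that rechecks a known derivation of the formula. It is sufficient but not necessary.

We show that complete linear-time tests exist in general. We consider *proper* formulas, which divide only by (conditional) distributions whose arguments are distinct vertices (Definition 1). Validity refers to all positive models with finite state spaces. We make three contributions:

- We decide the validity of a proper formula with $r$ terms in deterministic time $O(r^5(n+m))$. The algorithm also decides whether two proper formulas agree, provided one of them is a distribution. For a fixed formula, the run time is linear in the size of the graph.
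- We identify the structural reason for this efficiency. Verification leads to isomorphism problems, but the graphs that arise from proper formulas summing to one are *rigid*: color refinement distinguishes all their variables.
- We show that validity is P-complete for one fixed proper formula. Unless NL = P, no fixed number of d-separation tests or rule-table searches forms a complete criterion for it.

The algorithm develops a device from Algorithm 1 of Wienöbst, van der Zander, and Liśkiewicz (2024), where a graph search is suspended at a vertex and continued once the status of that vertex changes. We run suspended searches for every denominator, each waiting for a matching piece of the numerator to come loose.

## 2 Preliminaries

Let $G=(\mathbf V,\mathbf E)$ be a directed acyclic graph (DAG) with $n$ vertices and $m$ edges. Unobserved variables are ordinary vertices that the formulas do not mention. A *model* assigns to each vertex $V$ a finite state space $\Omega_V$ of any size and a strictly positive distribution of $V$ given its parents. Interventional distributions are defined by the truncated factorization. Run times refer to a unit-cost RAM.

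A *variable* is a symbol, such as $x$ or $x'$, that ranges over $\Omega_V$ for one vertex $V$, called its *type*. A *term* is an expression $P(\mathbf a\mid do(\mathbf b))$ whose variables have pairwise distinct types, where $\mathbf b$ may be empty. *Formulas* are built from terms by products, quotients, and sums over nonempty sets of free variables. A conditional probability abbreviates a quotient of two terms. Formulas are written out in full, and bound variables are renamed apart.

We write $F\equiv F'$ if $F$ and $F'$ agree in all models and for all values of their free variables. Thus $F$ is valid if $F\equiv P(\mathbf y\mid do(\mathbf x))$.

**Definition 1.** A formula $F$ is *normalized* if $\sum_{\mathbf o}F\equiv1$ for some set $\mathbf o$ of its free variables. It is *proper* if, in each of its quotients $F_1/F_2$, the divisor $F_2$ is normalized and the free variables of $F_2$ have pairwise distinct types.

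Every sum of a product of conditional probabilities is proper, whatever the conditioning sets are. This covers the BD, FD, conditional FD and sequential adjustment formulas. The napkin formula is proper as well. So is every formula obtained by repeatedly marginalizing, conditioning and applying the chain rule to distributions over distinct vertices, as the ID algorithm does (Shpitser and Pearl 2006). These formulas are proper in every DAG. Our algorithm takes properness as a promise and does not need to know the sets $\mathbf o$.

## 3 Networks and Their Reduction

We first express a formula through the mechanisms of the model. It is convenient to replace sums by uniform averages $\mathbb E$ and to put $p_V(v\mid \mathbf{pa})=|\Omega_V|\,P(v\mid\mathbf{pa})$, so that $\mathbb E_v\,p_V(v\mid\mathbf{pa})=1$.

**Definition 2.** A *network* consists of a finite multiset of *factors* and a set of *bound* variables. A factor is one of the following:

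- a *table* $p_V(a\mid b_1,\dots,b_k)$, whose arguments are a *head* $a$ of type $V$ and one variable for each parent of $V$;
- an *inverse* $D^{-1}$ of an atom $D$, called a *denominator*. Its arguments are the free variables of $D$.

Arguments that are not bound are *free*, and they form the set $\mathrm{fr}(N)$. Two factors are linked if they share a bound variable. The resulting connected components are the *parts* of the network. A part is a *bare inverse* if it is one inverse without bound variables. An *atom* is a network with exactly one part, which is not a bare inverse.

The *value* of a network is the product of its factors, averaged over its bound variables. It is always positive. Bound variables that occur in no factor are discarded. The contents of a denominator do not count as factors or variables of $N$ unless we say "at all levels". Two networks are *isomorphic* if they differ only in the names of bound variables at all levels.

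We write $N|S$ for $N$ with the variables in $S$ made free. Tables have *depth* 0, the depth of $D^{-1}$ is one more than that of $D$, and the depth of a network is the largest depth of its factors.

We use two deletion rules:

- **R1.** Delete a table whose head is bound and occurs in no other factor.
- **R2.** If $D^{-1}$ is a factor of $N$ and a part $Q$ of $N|\mathrm{fr}(D)$ is isomorphic to $D$, delete $D^{-1}$ and $Q$.

R1 is the removal of barren nodes (Shachter 1986). Both rules preserve the value. For R2, average over the bound variables of $Q$ first and then cancel.

A network is *reduced* if neither rule applies and all its denominators are reduced. If $N$ is reduced, then so are $N|S$ and its parts, because a deletion in one of them would also be possible in $N$.

**Proposition 1.** *Two reduced networks with the same value in all models are isomorphic.*

The proof is in Appendix A. For related work, see Fritz and Liang (2023) on normal forms without division, and Tikka and Karvanen (2017) on simplifying causal formulas.

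To each formula $F$ we assign a network $N(F)$ and integers $\kappa_V(F)$ with

$$F=\prod_V|\Omega_V|^{\kappa_V(F)}\cdot N(F).\tag{1}$$

1. For $P(\mathbf a\mid do(\mathbf b))$, add a fresh bound variable for every vertex not mentioned, and take the tables of all vertices not intervened on. Put $\kappa_V=-1$ for the types of $\mathbf a$, and $\kappa_V=0$ otherwise.
2. For a product, unite the networks and add the exponents.
3. For a sum, bind the variables and increase $\kappa_V$ by one for each of them that has type $V$.
4. For $F_1/F_2$, reduce $N(F_2)$ and go through its parts. For an atom $D$, add $D^{-1}$ to $N(F_1)$. For a bare inverse $D^{-1}$, add the factors and bound variables of $D$. Subtract the exponents.

All denominators created in this way are reduced.

**Corollary 1.** *$F\equiv F'$ holds if and only if $\kappa(F)=\kappa(F')$ and exhaustive application of R1 and R2 turns $N(F)$ and $N(F')$ into isomorphic networks.*

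*Proof.* Sufficiency follows from (1). Conversely, let $F\equiv F'$. If all mechanisms are uniform, every network has value 1. Since the sizes $|\Omega_V|$ are arbitrary, the exponents agree. Hence the networks have equal values, and Proposition 1 applies. ∎

As a running example, take the FD formula in the graph $X\to Z\to Y$, $X\leftarrow U\to Y$. Let $D(x)=\mathbb E_u\,p(u)p(x|u)$. The divisors $P(x)$ and $P(x',z)$ reduce to $D(x)$ and $D(x')p(z|x')$. After some applications of R1, the network is

$$\mathbb E_{z,x'}\ \frac{D(x)\,p(z|x)}{D(x)}\cdot\frac{\mathbb E_u\,p(u)p(x'|u)p(z|x')p(y|z,u)}{D(x')\,p(z|x')}\cdot D(x').$$

R2 removes the three inverses, and then R1 removes $p(x'|u)$. What remains is $\mathbb E_{z,u}\,p(z|x)p(u)p(y|z,u)$, the network of $P(y\mid do(x))$.

Corollary 1 does not by itself give even a polynomial-time test. Networks can encode arbitrary graphs, and both R2 and the final comparison ask for isomorphisms. Moreover, each deletion may enable others, so repeatedly scanning the network is too slow for linear time. The next two sections remove these obstacles.

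## 4 Networks of Distributions Are Rigid

In this section and the next, the formulas are proper and have $r$ terms in total. The arguments of each factor then have distinct types.

We give every factor a *label*. A table is labeled by its vertex. Two inverses have the same label if their denominators become isomorphic when each free variable is renamed to its type. A factor is determined by its label and its set of arguments.

Each term contributes at most one variable and one table per vertex, and nothing is ever copied. Hence a network has, at all levels together, at most $r$ variables and $r$ tables per vertex. Every factor contains a table at some level, so at most $r$ factors share a label.

Let $\|N\|$ be the number of factors of $N$ plus the number of factor–argument pairs. Charging these to the tables inside the factors gives

$$\|N\|=O(r(n+m)),\qquad \sum_{D^{-1}\in N}\|D\|=O(r(n+m)).\tag{2}$$

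The *incidence graph* of $N$ joins each factor to its arguments. We color factors by label and bound variables by type, and give each free variable its own color. Networks are isomorphic exactly if their colored incidence graphs are.

A partition of the nodes that refines the colors is *equitable* if any two nodes in one class have equally many neighbors in every class. Every equitable partition refines a unique coarsest one, which color refinement computes (Cardon and Crochemore 1982).

**Definition 3.** A network is *rigid* if, in every equitable partition of its incidence graph, each variable forms a class by itself.

**Lemma 1.** *Given labeled networks $D$ and $Q$, where $D$ is rigid, one can test whether they are isomorphic in time $O(r(\|D\|+\|Q\|))$.*

*Proof.* Compute the coarsest equitable partition of the disjoint union of the two incidence graphs. Accept if every class has equally many nodes on both sides.

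If $\varphi$ is an isomorphism, the pairs $\{v,\varphi(v)\}$ form an equitable partition, so we accept. Conversely, suppose we accept. By rigidity, each class of variables has one node on each side. By equitability, any bijection between the sides that preserves the classes then preserves adjacency.

For the run time, keep a worklist that initially holds the color classes. Remove a class $C$, split all classes by the number of neighbors in $C$, and insert the new classes. With bucket sorting, this costs time proportional to $|C|$ plus the number of edges at $C$. Color classes have at most $2r$ nodes, so each node belongs to at most $2r$ classes during the run. ∎

The following lemma is the reason why Lemma 1 suffices. A network that averages to one can be dismantled by R1 and R2, and dismantling it identifies its variables one after another.

**Lemma 2.** *Let $N$ be a reduced network whose denominators are rigid and have free variables of distinct types. If $\mathbb E_{\mathbf o}N\equiv1$ for a set $\mathbf o$ of free variables, then $N$ and all its parts are rigid.*

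*Proof.* Bind $\mathbf o$. The resulting network has value 1, so by Proposition 1 some sequence of deletions removes all its factors.

Fix an equitable partition of the incidence graph of $N$, and call a variable *fixed* if it forms a class by itself. All free variables of $N$, including $\mathbf o$, are fixed. We show by induction along the sequence that all arguments of deleted factors are fixed.

Removing a factor whose arguments are fixed leaves the partition equitable, as only singleton classes lose neighbors. So at each step we have an equitable partition of the current graph. In it, the neighborhood of a union of classes is again a union of classes.

Suppose R1 deletes a table $f$ with head $a$. This deletion was not possible in $N$. Hence $a$ lies in $\mathbf o$ or is an argument of a factor deleted earlier, and so $a$ is fixed. Its only remaining neighbor is $f$, so $\{f\}$ is a class. The arguments of $f$ therefore form a union of classes. They have distinct types, so each is fixed.

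Suppose R2 deletes $D^{-1}$ and $Q$. This was not possible in $N$ either. Hence some bound variable $u$ of $Q$ lies in $\mathbf o$ or is an argument of a factor deleted earlier, and so $u$ is fixed.

Let $Z$ be the set of arguments of the remaining inverses of depth greater than the depth of $D$. Labels determine depths, so $Z$ is a union of classes. It contains $\mathrm{fr}(D)$. It contains no bound variable of $Q$, because all factors at such a variable belong to $Q\cong D$.

The nodes reachable from $u$ while avoiding $Z$ are thus exactly the factors and bound variables of $Q$. They form a union of classes, and so does the set $\mathrm{fr}(D)$ of their other neighbors. The variables in $\mathrm{fr}(D)$ have distinct types and are therefore fixed. The partition now restricts to an equitable partition of $Q$. Since $Q\cong D$ is rigid, its bound variables are fixed too.

Every factor is eventually deleted, so $N$ is rigid. Finally, an equitable partition of a part extends to one of $N$ by making all other nodes singletons. Hence the parts are rigid. ∎

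If $F$ is normalized, then $\mathbb E_{\mathbf o}N(F)\equiv1$, because the uniform model shows that the prefactor in (1) for $\sum_{\mathbf o}F$ equals 1. New denominators arise only as parts of reduced divisors. Induction on the formula therefore gives:

**Corollary 2.** *If $F$ is proper, then all denominators of $N(F)$, at all levels, are rigid. If $F$ is also normalized, its reduced network is rigid.*

## 5 A Linear-Time Algorithm for Verifying Formulas

It remains to find the deletions quickly. A copy of $D$ may sit in the network for a long time with extra factors attached, and it becomes a part only when the last of them is deleted. We cannot afford to look for it after every deletion. Instead, we explore it layer by layer and wait whenever the current layer has too many factors attached.

Let $D$ be a denominator with bound variables, and choose one of them as its *root*. Let $L_0,\dots,L_\ell$ be the breadth-first layers of the bound variables of $D$, starting at the root, where two variables are adjacent if they share a factor. The *degree* of a set of variables is the number of factor–argument pairs with the argument in that set. Let $\delta_j$ be the degree of $L_j$ in $D$.

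Let $N_D$ be the subgraph of the incidence graph of $N$ induced by

- the factors whose label occurs in $D$, and
- those of their arguments that are bound in $N$, lie outside $\mathrm{fr}(D)$, and have the type of some bound variable of $D$.

**Algorithm 1: Reducing a network.**

```text
input : network N with reduced, rigid, labeled denominators
output: a reduced network with the same value

function search(D, u)
    Λ[0] := {u}
    for j = 0, ..., ℓ do
        wait until the degree of Λ[j] in the current N is at most δ[j]
        Λ[j+1] := variables of N_D outside Λ[0], ..., Λ[j] that share
                  an undeleted factor of N_D with a variable of Λ[j]
    if the inverse of D is undeleted and the part of N|fr(D)
       containing u is isomorphic to D then apply R2

Cancel denominators without bound variables against equal tables.
foreach other denominator D of N do
    foreach variable u of N_D with the type of the root of D do
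        start search(D, u)
while R1 applies or some search can continue do
    apply R1 or continue that search
return N
```

In the running example, $D(x')$ has one layer, with $\delta_0=2$. The search at the variable $u$ of the term $P(y,x',z)$ sees degree 3 and waits forever. The search at the variable $u$ of the term $P(x')$ also starts with degree 3. It continues once R1 has deleted the table of $Y$ in that term, and then it cancels the denominator.

**Lemma 3.** *Algorithm 1 returns a reduced network in time $O(r^3(n+m))$.*

*Proof.* The algorithm performs only legal deletions, and R1 does not apply at the end. A denominator without bound variables is a single table. Deletions create no new tables, so the first step settles all such denominators.

Suppose R2 applies at the end to some other $D^{-1}$, with an isomorphism $\varphi\colon D\to Q$. Consider the search started at the image of the root. We show by induction that $\Lambda_j=\varphi(L_j)$ and that the $j$-th wait ends.

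The factors of $Q$ are never deleted. So the degree of $\varphi(L_j)$ is always at least $\delta_j$, with equality exactly if all factors at these variables belong to $Q$. Equality holds at the end, so the wait ends. From then on, the factors at $\Lambda_j$ are the images of the factors at $L_j$. All factors and bound variables of $Q$ lie in $N_D$, and its free variables do not. Hence $\Lambda_{j+1}=\varphi(L_{j+1})$.

After the last wait, $Q$ is a part of $N|\mathrm{fr}(D)$, so the search deletes $D^{-1}$. This is a contradiction, and the output is reduced.

For the run time, store the incidence graph in doubly linked lists and maintain all degrees. This finds the applications of R1 in time $O(\|N\|)$. The first step compares each denominator with at most $r$ tables.

Each $N_D$ has size $O(r\|D\|)$. It can be built in that time, one denominator after another, from lists of the factors by label. There are at most $r$ searches for $D$. Each has its own marks on $N_D$ and traverses it once. The final test of a search explores the part containing $u$, stops if its size exceeds $\|D\|$, and otherwise uses Lemma 1. All searches for $D$ thus cost $O(r^2\|D\|)$, apart from waiting.

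Waiting is implemented by a counter for the degree of $\Lambda_j$, as in linear-time Horn satisfiability (Dowling and Gallier 1984). A variable lies in at most $r$ graphs $N_D$, since each such $D$ has its own bound variable of that type. So deleting a factor–argument pair changes at most $r^2$ counters. By (2), the total time is $O(r^3(n+m))$. ∎

**Theorem 1.** *Let $G$ be a DAG, and let $F$ and $F'$ be proper formulas with $r$ terms in total, where $F'$ is normalized. One can decide in time $O(r^5(n+m))$ whether $F$ and $F'$ agree in all positive finite-state models of $G$.*

*Proof.* Construct $N(F)$, $N(F')$ and the exponents bottom-up, reducing each divisor with Algorithm 1. Then reduce $N(F)$ and $N(F')$, compare the exponents, and compare the networks by Lemma 1. Corollary 2 provides the rigidity that these steps need, and Corollary 1 shows that the answer is correct.

There are at most $r$ reductions, which cost $O(r^4(n+m))$ together. It remains to assign labels to new denominators. Order the vertices, and let the *key* of a denominator be the smallest vertex that has a table in it at some level. Denominators with the same label have the same key and size.

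Each of the at most $r$ divisors produces at most $r$ denominators with a given key. So we compare a new denominator $D$ with at most $r^2$ stored ones of the same key and size, after renaming free variables to their types. The factors of $D$ are already labeled, so Lemma 1 does this in time $O(r^3\|D\|)$. Summing over all divisors with (2) gives $O(r^5(n+m))$. ∎

The number of terms does not change when larger vertex sets are substituted into a formula. Moreover, $P(\mathbf y\mid do(\mathbf x),\mathbf w)$ is proper and normalized. We obtain:

**Corollary 3.** *For every fixed proper formula, given a DAG and vertex sets for its symbols, one can decide in time $O(n+m)$ whether the formula equals $P(\mathbf y\mid do(\mathbf x))$, or a conditional effect $P(\mathbf y\mid do(\mathbf x),\mathbf w)$, in all positive finite-state models.*

Terms may contain interventions, so this includes formulas that combine observational and experimental data. Theorem 1 also decides in linear time whether two choices of sets give the same BD, FD or napkin estimand, even if neither choice is valid.

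## 6 The Limits of Reachability Criteria

The complete BD and FD criteria can be evaluated by a fixed number of searches in the style of Bayes-Ball. Wienöbst, van der Zander, and Liśkiewicz (2024) describe such searches by rule tables, and Wienöbst, Weichwald, and Henckel (2025) develop these into a general framework. Since NL is closed under complement (Immerman 1988; Szelepcsényi 1988), any fixed composition of such searches and set operations can be evaluated in NL. We show that this is not enough in general, unless NL = P. Let

$$\Phi=\sum_{\mathbf a,\mathbf a',\mathbf b,\mathbf c,\mathbf t}\frac{P(\mathbf a)P(\mathbf a')\,P(\mathbf b|\mathbf a)P(\mathbf c|\mathbf a')\,P(\mathbf t|\mathbf a,\mathbf b,\mathbf c)P(\mathbf t|\mathbf a',\mathbf b,\mathbf c)}{\sum_{\mathbf a''}P(\mathbf t|\mathbf a'',\mathbf b,\mathbf c)P(\mathbf a'')}.$$

The displayed divisor is a BD formula, so $\Phi$ is proper.

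**Theorem 2.** *Given a DAG and vertex sets, deciding whether $P(y|x)\cdot\Phi$ is valid for $P(y\mid do(x))$ is P-complete under logspace reductions.*

*Proof.* Membership follows from Corollary 3. For hardness, consider items that each have two lists of items. An item becomes *active* once all items on one of its lists are active.

Deciding whether all items become active is P-hard. We reduce from the monotone circuit value problem with fan-in two (Goldschlager 1977). Let $o$ be the output gate. For every gate or input $g$, create items $g$ and $g^+$, where $g^+$ has the lists $\{g\}$ and $\{o\}$. The lists of $g$ are:

- $\{e^+,f^+\}$ twice, if $g=e\wedge f$;
- $\{e^+\}$ and $\{f^+\}$, if $g=e\vee f$;
- empty for a true input, and $\{o\}$ twice for a false input.

All true gates become active, and no false gate does unless $o$ is already active. Once $o$ is active, all items follow. So all items become active exactly if the circuit is true.

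Now create, for each item $i$, vertices $A_i,B_i,C_i,T_i$ and edges from $A_i$ to the other three. Add $B_i\to T_j$ for each $j$ on the first list of $i$, and $C_i\to T_j$ for each $j$ on the second. Add a separate edge $X\to Y$. With $\mathbf A=\{A_i\}_i$ and likewise for $\mathbf B,\mathbf C,\mathbf T$, the formula is valid exactly if $\Phi\equiv1$.

In this graph, all conditional probabilities in $\Phi$ are products of mechanisms, and the powers of $|\Omega_V|$ cancel. So $\Phi$ is the value of the network in which all variables are bound and each item $i$ contributes

$$p(a_i),\quad p(a_i'),\quad p(b_i|a_i),\quad p(c_i|a_i'),\quad p(t_i|a_i,\mathbf s_i),\quad p(t_i|a_i',\mathbf s_i),\quad D_i^{-1}.$$

Here $\mathbf s_i$ lists the variables of the other parents of $T_i$, and $D_i=\mathbb E_a\,p(a)p(t_i|a,\mathbf s_i)$ is a reduced atom. By Proposition 1, $\Phi\equiv1$ holds exactly if R1 and R2 can delete everything.

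Suppose all items become active. We process them in that order and delete the three factors containing $t_i$. Say the first list of $i$ has been processed; the other case is symmetric. Then R1 deletes $p(b_i|a_i)$. Next, R2 cancels $D_i^{-1}$ against $p(a_i)p(t_i|a_i,\mathbf s_i)$. Finally, R1 deletes $p(t_i|a_i',\mathbf s_i)$. After the last item, R1 removes the remaining tables.

Conversely, suppose everything can be deleted. The inverse $D_i^{-1}$ cancels against a part with bound variable $a_i$ or $a_i'$, say $a_i$. Then $p(b_i|a_i)$ was deleted earlier, necessarily by R1. At that time, $D_j^{-1}$ was already deleted for every $j$ on the first list of $i$, since it has $b_i$ as an argument. By induction on the order of deletion, all items become active. ∎

## 7 Conclusions

For positive models with finite state spaces, every fixed proper formula has a complete validity test that runs in time linear in the graph. A new formula of this kind therefore needs no new criterion. The same two deletion rules decide all cases, and normalization makes the required isomorphism tests easy.

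Several questions remain. We verify given sets, whereas for the BD and FD formulas suitable sets can also be *found* in linear time. It would be valuable to know which formulas share that property. Our bound counts the terms of a formula written out in full, so it does not give polynomial time for formulas with shared subexpressions. Restricting the state spaces, for example to binary ones, may make more formulas valid, and our test does not address this. Finally, we have not optimized the dependence on $r$ or implemented the algorithm.

# Appendix

## A Missing Proof of Section 3

We prove Proposition 1 by expanding networks around the uniform model. An inverse expands into arbitrarily many copies of its denominator, which lets us recognize its arguments in the expansion. Lemma 4 adapts the standard independence argument for homomorphism numbers (Lovász 2012). The core in Lemma 5 is a finite analogue of the kernel of a rayless graph (Schmidt 1983).

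### A.1 Series Expansions

Put $h_V=p_V-1$. Any real functions $h_V$ with average zero over the head come from a model after scaling by a small $\varepsilon$. A *diagram* is a network without inverses, taken up to isomorphism and evaluated with $h_V$ in place of $p_V$. A diagram that is not reduced has value 0.

**Lemma 4.** *Reduced diagrams are linearly independent as functions of the state spaces, the $h_V$, and the values of the free variables.*

*Proof.* Suppose $\sum_Hc_HH=0$ is a nontrivial relation. By scaling $h$, we may assume that all its diagrams have equally many tables. Choose $H$ with $c_H\ne0$ and as many bound variables as possible.

For each variable $u$ that is bound in $H$ or free in the relation, create three states $u,u',u''$ of its type. Give all remaining types a single state. Assign to each free variable $u$ the state $u$. For each table $f=p_V(u\mid u_1,\dots,u_k)$ of $H$, take a real parameter $\xi_f$ and add to $h_V(x\mid x_1,\dots,x_k)$ the function

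$$\xi_f\,\bigl(2[x=u]-[x=u']-[x=u'']\bigr)\prod_i[x_i=u_i].$$

Let $H'$ be a diagram in the relation. The coefficient of $\prod_f\xi_f$ in its value is a sum over type-preserving bijections from its tables to those of $H$. Each summand is a product with one contribution for each variable $v$ of $H'$.

This contribution vanishes unless all positions of $v$ correspond to a single variable of $H$, which must be $v$ itself if $v$ is free. In that case it is positive. Indeed, let $v$ be a head $j$ times. Up to a positive constant, the contribution is $2^j$ if $v$ is free or also occurs as a parent. Otherwise it is $2^j+2(-1)^j$, where $j\ge2$ because $H'$ is reduced.

A nonzero summand thus gives a map of variables that fixes the free ones and induces a bijection of tables. Every bound variable of $H$ is the image of a bound variable of $H'$. By the choice of $H$, the map is an isomorphism. So only $H$ contributes to the coefficient, and $c_H=0$, a contradiction. ∎

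A reduced diagram is the product of its parts. Formal sums of reduced diagrams are therefore power series, with one indeterminate for each connected reduced diagram. We write $[H]R$ for the coefficient of $H$ in a series $R$.

Define the series $\langle N\rangle$ of a network recursively. Replace each table $p_V$ by $1+h_V$ and each $D^{-1}$ by $\sum_{j\ge0}(1-\langle D\rangle)^j$. Multiply out, bind the bound variables of $N$ in every diagram, and drop the diagrams that are not reduced. The constant term is 1.

When $h$ is scaled by $\varepsilon$, the finitely many diagrams with $j$ tables give the Taylor coefficient of $\varepsilon^j$ in the value of $N$. By Lemma 4, networks with equal values have equal series.

An *unfolding* of $N$ replaces each $D^{-1}$ by finitely many unfoldings of $D$ with fresh bound variables, which we call *copies*. Every diagram occurring in $\langle N\rangle$ consists of some of the tables of an unfolding of $N$.

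### A.2 Heavy Nodes

The *nodes* of a diagram are its tables and bound variables. Paths run through nodes only, along incidences. Fix a threshold $K$. Every table is *0-heavy*. For $d\ge1$, a bound variable $a$ is *$d$-heavy* if there are $K$ paths from $a$ to other $(d-1)$-heavy nodes that pairwise share only $a$. Adding tables or binding variables preserves heaviness.

Let $N$ have depth at most $d$. For $d=0$, let $\mathrm{core}_0(N)$ consist of its tables. For $d\ge1$, let $\mathrm{core}_d(N)$ consist of the bound variables of $N$ that are arguments of inverses of depth $d$. This set is empty if $N$ has depth less than $d$. For an atom of depth exactly $d$, the core is nonempty. Let $|N|$ count the factors and bound variables at all levels.

**Lemma 5.** *If $N$ has depth at most $d$ and $K>|N|$, then every $d$-heavy node of an unfolding of $N$ lies in $\mathrm{core}_d(N)$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Let $d\ge1$, call the tables and bound variables of $N$ itself *top nodes*, and let $s$ be their number.

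Removing the top nodes separates the copies from each other. A $j$-heavy node in a copy remains $j$-heavy within that copy for the threshold $K-s$. This follows by induction on $j$, since at most $s$ of its paths are destroyed.

For each denominator $D$, we have $K-s>|D|$. By the induction hypothesis for this threshold, a copy of $D$ has at most $|D|$ nodes that are $(d-1)$-heavy, and none unless $D$ has depth $d-1$. In particular, it has no $d$-heavy node.

So a $d$-heavy node $a$ of the unfolding is a top variable. Since $K>s$, one of its paths avoids all other top nodes. That path enters a copy of some $D$ with $a\in\mathrm{fr}(D)$ and ends there in a $(d-1)$-heavy node. Thus $D$ has depth $d-1$, and $a\in\mathrm{core}_d(N)$. ∎

### A.3 Independence of Atoms

The *signature* of an atom $A$ of depth $d$ is $(\mathrm{fr}(A),d,k)$, where $k=|\mathrm{core}_d(A)|$. A diagram *fits* $A$ if it is connected and reduced, has the same free variables as $A$, and has at least $k$ nodes that are $d$-heavy.

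**Lemma 6.** *Let $\mathcal A$ be a finite set of pairwise non-isomorphic reduced atoms, and let $K>|A|$ for all $A\in\mathcal A$. There are diagrams $\gamma_A$ fitting $A$ such that the matrix $([\gamma_B]\langle A\rangle)_{A,B\in\mathcal A}$ is invertible.*

*Proof.* We use induction on the largest depth. Suppose a diagram fits $B$ and occurs in $\langle A\rangle$. Then $\mathrm{fr}(B)\subseteq\mathrm{fr}(A)$, and by Lemma 5 the pair $(d,k)$ of $B$ is lexicographically at most that of $A$. The matrix is therefore block triangular, with one diagonal block per signature.

It thus suffices to consider atoms $A_1,\dots,A_q$ with a common signature $(S,d,k)$, and to show that every nontrivial combination $\sum_ic_i\langle A_i\rangle$ has a nonzero coefficient at some fitting diagram. Assume $c_1\ne0$. If $d=0$, the only diagram with $k$ tables in $\langle A_i\rangle$ is $A_i$ itself, so we take $A_1$. Now let $d\ge1$.

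*Step 1: freeing the core.* Put $T=\mathrm{core}_d(A_1)$. For a type-preserving bijection $\sigma\colon\mathrm{core}_d(A_i)\to T$, let $A_i^\sigma$ be $A_i$ with its core renamed by $\sigma$ and made free. Define

$$R=\sum_ic_i\sum_\sigma\langle A_i^\sigma\rangle.$$

Each part of $A_i^\sigma$ is a reduced atom of depth less than $d$, or the bare inverse of one. Let $\mathcal B$ be the set of these atoms, up to isomorphism. Each has a free variable in $T$, because $A_i$ is connected.

Each $\langle A_i^\sigma\rangle$ is a Laurent monomial in the series $\langle B\rangle$, $B\in\mathcal B$. Since $A_i^\sigma$ is reduced, no atom occurs both as a part and as a bare inverse. So the exponents of the monomial determine $A_i^\sigma$, and hence $A_i$. It follows that $R=\rho((\langle B\rangle)_B)$ for a Laurent polynomial $\rho$ in which the exponent vector $\mu$ of $A_1|T$ has a nonzero coefficient, namely a positive multiple of $c_1$.

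*Step 2: changing coordinates.* The induction hypothesis gives diagrams $\gamma_B$ for $B\in\mathcal B$, which are distinct because their matrix is invertible. Set all other connected diagrams to zero and write $z_B$ for $\gamma_B$. Then $\langle B\rangle$ becomes $1+f_B(z)$, where the linear part $M$ of the tuple $f$ is invertible.

Put $w(B)=|\mathrm{core}_{d-1}(B)|$. Call a tuple of series without constant terms *tame* if every monomial $\prod_Cz_C^{j_C}$ in its $B$-th entry satisfies

$$\mathrm{fr}(C)\subseteq\mathrm{fr}(B)\ \text{ whenever }j_C>0,\qquad\text{and}\qquad\sum_Cj_C\,w(C)\le w(B).$$

The tuple $f$ is tame by Lemma 5. Tameness is preserved by linear combinations, composition and coefficientwise limits. So $M$ is tame, and so is $M^{-1}$, which is a polynomial in $M$. The formal inverse $g$ of $f$ is the limit of the iteration $g\leftarrow M^{-1}(t-(f-M)(g))$ started at 0, and hence is tame too. Substituting $z=g(t)$ turns $R$ into $\rho(1+t)$.

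*Step 3: finding a fitting diagram.* Let $W=\max_Bw(B)$. Differentiate $\rho(1+t)$ once in each $t_B$ with $\mu_B>0$, and $KW$ times in each $t_B$ with $\mu_B<0$. This sends distinct Laurent monomials in $1+t$ to multiples of distinct ones, and it does not annihilate $(1+t)^\mu$. So the result is nonzero. Hence $\rho(1+t)$ contains a monomial $t^e$ with $e_B\ge1$ whenever $\mu_B>0$, and $e_B\ge KW$ whenever $\mu_B<0$.

This monomial arises from a diagram $H=\prod_C\gamma_C^{j_C}$ with $[H]R\ne0$. It is a product of monomials, one taken from $g_C$ for each part $\gamma_C$ of $H$. Let $\widehat H$ be $H$ with $T$ bound.

By tameness, the free variables of each part of $A_1|T$ occur together in some part of $H$. Also, every part of $H$ meets $T$. As $A_1$ is connected, $\widehat H$ is connected, and its set of free variables is $S$.

Let $a\in T$. Some $B$ of depth $d-1$ has $a\in\mathrm{fr}(B)$ and $\mu_B<0$. Since $w(B)\ge1$, each part $\gamma_C$ of $H$ contributes at most $W$ to $e_B$. It contributes only if $a\in\mathrm{fr}(C)$ and $w(C)\ge1$. So at least $K$ parts of $H$ contain both $a$ and a $(d-1)$-heavy node, and $a$ is $d$-heavy in $\widehat H$. In particular, $a$ occurs in at least two tables, so $\widehat H$ is reduced. Thus $\widehat H$ fits $A_1$.

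*Step 4: binding the core again.* The coefficient $[\widehat H]\langle A_i\rangle$ is the sum of the coefficients in $\langle A_i|\mathrm{core}_d(A_i)\rangle$ of all diagrams $H'$ that become $\widehat H$ when the core is bound.

Suppose such an $H'$ has a nonzero coefficient. By Lemma 5, the isomorphism maps the $k$ heavy variables in $T$ into the core of $A_i$, and hence onto it. So $H'$ is $H$ with $T$ renamed by $\sigma^{-1}$ for some $\sigma$.

Conversely, every such renaming of $H$ becomes $\widehat H$ when the core is bound. Each arises from exactly $s_H$ bijections $\sigma$, where $s_H\ge1$ is the number of type-preserving permutations of $T$ that preserve $H$ up to isomorphism. Therefore

$$s_H\sum_ic_i\,[\widehat H]\langle A_i\rangle=[H]R\ne0.\qquad∎$$

*Proof of Proposition 1.* Let $N$ be reduced. For an atom $A$, let $e_A$ be the number of parts of $N$ isomorphic to $A$, minus the number of parts that are bare inverses of $A$. Since R2 does not apply, at most one of these two numbers is nonzero. So $e$ determines $N$ up to isomorphism, and $\langle N\rangle=\prod_A\langle A\rangle^{e_A}$.

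All these series have constant term 1. For every connected diagram $\gamma$, we thus have

$$[\gamma]\langle N\rangle=\sum_Ae_A\,[\gamma]\langle A\rangle.$$

Two reduced networks with equal values have equal series. Lemma 6, applied to the atoms occurring in either of them, shows that they have the same vector $e$. Hence they are isomorphic. ∎
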